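# Sharp inertial bounds and convergence rates for a class of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial regularized algorithm of Hieu solves strongly pseudomonotone equilibrium problems with one proximal step per iteration. It is known to converge for diminishing non-summable stepsizes $\lambda_n$ and non-decreasing inertial parameters $\theta_n\le\theta_*<1/3$. We prove strong convergence for arbitrary $\theta_n\in[0,1/3]$, under a weaker Lipschitz-type condition and with an optimal exponent in the rate. The bound $1/3$ is exact: for every $\theta\in(1/3,1)$ and every sequence of stepsizes, the algorithm diverges on some problem satisfying the original hypotheses. For subclasses which contain Lipschitz variational inequalities and Nash–Cournot models, any inertia below one is admissible, and even $\theta_n\to1$. If $\lambda_n$ and $1-\theta_n$ follow power laws with exponents $-p$ and $-q$, where $0\le q<1$, convergence on all such variational inequalities holds exactly when $2q<p\le1+q$.

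**Keywords:** Equilibrium problem · Strongly pseudomonotone bifunction · Inertial method · Diminishing stepsize · Rate of convergence

## 1 Introduction

The equilibrium problem (EP) [7] is a common framework for variational inequalities, convex programs and noncooperative games. Many methods for it minimize a regularization of the cost bifunction in its second argument, either once per iteration [15] or twice [17]. Their stepsizes usually depend on constants of the bifunction. Under strong pseudomonotonicity this dependence can be avoided by diminishing non-summable stepsizes, as Khanh and Vuong [12] showed for variational inequalities.

Hieu [10] combined such stepsizes and a single proximal step with the inertial extrapolation of Alvarez and Attouch [1]. His main theorem gives strong convergence, without a rate, when the inertial parameters are non-decreasing and bounded by a number less than $1/3$. He also noted two limitations. Under the Lipschitz-type condition of Mastroeni [13], his argument needs the modulus $\gamma$ to exceed the constant $c_2$. Moreover, his estimate for constant stepsizes worsens as the inertia grows, while his experiments show the opposite.

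Later work has mostly changed the iteration. Inertial extragradient methods [18, 19] use two proximal steps. Golden ratio methods with adaptive stepsizes converge linearly [11], but they average past iterates instead of extrapolating. Larger inertia is usually obtained through a summability condition on the iterates [9, 19] or through under-relaxation [3, 14]. General inertial parameters have been studied for convex minimization [2, 4] and for maximally monotone operators [3], but those settings do not cover pseudomonotone bifunctions. We know of no earlier result which determines the admissible inertia, or the rate, for the algorithm of [10].

In this paper we keep the algorithm unchanged and address both questions. Theorem 1 removes the monotonicity of the inertial parameters, includes the value $1/3$, and needs no relation between $\gamma$ and $c_2$. It also shows that a constant inertia $\theta$ multiplies the exponent of the rate by $1/(1-\theta)$. This factor is familiar for stochastic gradient methods [20]. Theorem 4 shows that no prescribed sequence of stepsizes allows a constant inertia in $(1/3,1)$ on the whole class. Theorems 2 and 3 pass this barrier, up to $\theta_n\to1$, under either of two conditions which hold in the standard applications.

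Sect. 2 fixes the assumptions, and Sect. 3 states the algorithm and its basic estimates. Sects. 4 and 5 treat small and large inertia, respectively. Sect. 6 contains the examples which prove sharpness.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. We seek $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C.\tag{EP}$$
The assumptions of [10] are the following.

**(A1)** $f(x,x)=0$ for $x\in C$.

**(A2)** $f$ is strongly pseudomonotone with modulus $\gamma>0$: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

**(A3)** For some $L>0$, $f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|\|y-z\|$ for all $x,y,z\in H$.

**(A4)** Each $f(x,\cdot)$ is convex and lower semicontinuous on $C$, and each $f(\cdot,y)$ is hemicontinuous on $C$.

We often replace (A3) by the weaker condition of Mastroeni [13].

**(A3′)** For some $c_1,c_2>0$, $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$.

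Under (A1), (A2) and (A4), problem (EP) has exactly one solution $x^*$; see [10, 16].

For a convex lower semicontinuous $g:C\to\mathbb R$, let $\operatorname{prox}_{\lambda g}(x)$ be the minimizer of $\lambda g+\frac12\|\cdot-x\|^2$ over $C$. We use its standard characterization.

**Lemma 1.** *A point $\bar x\in C$ equals $\operatorname{prox}_{\lambda g}(x)$ if and only if $\langle x-\bar x,y-\bar x\rangle\le\lambda(g(y)-g(\bar x))$ for all $y\in C$.*

Following Attouch and Cabot [2, 3], we attach to $\{\theta_n\}\subset[0,1]$ the weights
$$t_n=1+\sum_{k>n}\theta_{n+1}\cdots\theta_k,\qquad s_n=\theta_nt_n,\qquad\text{so that}\quad t_n=1+s_{n+1}.$$
They are finite under all the hypotheses used below. If $\theta_n\equiv\theta$, then $t_n=1/(1-\theta)$. The next fact is essentially in [2].

**Lemma 2.** *Let $\theta_n<1$ and $\tau_n=1/(1-\theta_n)$. If $\tau_{n+1}-\tau_n\to0$, then $t_n<\infty$, $t_n/\tau_n\to1$ and $t_{n+1}-t_n\to0$.*

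*Proof.* Put $\Pi_n=1$ and $\Pi_k=\theta_{n+1}\cdots\theta_k$ for $k>n$. Then
$$\Pi_k\tau_k-\Pi_{k+1}\tau_{k+1}=\Pi_k(1+\tau_k-\tau_{k+1}).$$
Given $\varepsilon\in(0,1)$, the last factor lies in $[1-\varepsilon,1+\varepsilon]$ for all $k\ge n$ if $n$ is large. Summation gives $t_n=\sum_{k\ge n}\Pi_k<\infty$. The decreasing sequence $\Pi_k\tau_k$ tends to zero, because $\tau_k=o(k)$ and $\{\Pi_k\}$ is summable. Hence $(1-\varepsilon)t_n\le\tau_n\le(1+\varepsilon)t_n$. The earlier weights are finite by the recursion, and $t_{n+1}-t_n=t_{n+1}/\tau_{n+1}-1\to0$. ∎

## 3 Inertial regularized algorithm

We study the algorithm of [10], run without its stopping test.

**Algorithm 1.** Take $x_0,x_1\in C$, $\{\lambda_n\}\subset(0,\infty)$ and $\{\theta_n\}\subset[0,1]$. For $n\ge1$, compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\lambda_nf(w_n,\cdot)}(w_n).$$

We write
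$$e_n=x_n-x^*,\qquad v_n=x_n-x_{n-1},\qquad u_n=w_n-x_{n+1}=\theta_nv_n-v_{n+1},$$
$$h_n=\lambda_nt_n,\qquad \Lambda_n=\sum_{k=1}^{n-1}h_k,\qquad \Phi_n=-f(x_n,x^*),\qquad Q_n=\tfrac12\|e_n\|^2+s_n\langle e_n,v_n\rangle .$$
By (A2), $\Phi_n\ge\gamma\|e_n\|^2$. In Sects. 3–5, $K$ denotes positive constants which may depend on the problem and on a parameter $\varepsilon$, but not on $n$, $\{\lambda_n\}$ or $\{\theta_n\}$.

**Lemma 3.** *Assume (A1), (A2), (A3′) and (A4). Then*
$$-\langle u_n,v_{n+1}\rangle\le\lambda_n\big[f(x_{n+1},x_n)+c_1\|u_n\|^2+c_2\|v_{n+1}\|^2\big].\tag{1}$$
*Moreover, for every $\varepsilon>0$ there is $K$ such that*
$$Q_{n+1}-Q_n\le h_n\big[-\Phi_{n+1}+\varepsilon\|e_{n+1}\|^2+K\|u_n\|^2\big]-\tfrac12\|v_{n+1}\|^2+s_n\langle v_n,v_{n+1}\rangle.\tag{2}$$

*Proof.* Let $y\in C$, $\mu\in(0,1]$ and $y_\mu=x_{n+1}+\mu(y-x_{n+1})$. Lemma 1 and (A3′) give
$$\mu\langle u_n,y-x_{n+1}\rangle\le\lambda_n\big[f(x_{n+1},y_\mu)+c_1\|u_n\|^2+c_2\mu^2\|y-x_{n+1}\|^2\big].$$
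By convexity and (A1), $f(x_{n+1},y_\mu)\le\mu f(x_{n+1},y)$. Hence
$$\langle u_n,y-x_{n+1}\rangle\le\lambda_n\Big[f(x_{n+1},y)+\frac{c_1}{\mu}\|u_n\|^2+c_2\mu\|y-x_{n+1}\|^2\Big].\tag{3}$$
The choice $y=x_n$, $\mu=1$ gives (1).

Next, $\frac12\|e_{n+1}\|^2-\frac12\|e_n\|^2=\langle e_{n+1},v_{n+1}\rangle-\frac12\|v_{n+1}\|^2$. Since $1+s_{n+1}=t_n$ and $t_nu_n=s_nv_n-t_nv_{n+1}$, it follows that
$$Q_{n+1}-Q_n=-t_n\langle u_n,e_{n+1}\rangle-\tfrac12\|v_{n+1}\|^2+s_n\langle v_n,v_{n+1}\rangle.$$
Applying (3) with $y=x^*$ and $\mu=\min\{1,\varepsilon/c_2\}$ gives (2). ∎

## 4 Inertial regularized algorithm with small inertia

Consider the conditions

**(H1)** $\lambda_n\to0$;  **(H2)** $\sum\lambda_n=\infty$;  **(H3)** $s_n=\theta_n+\theta_n\theta_{n+1}+\cdots\le\frac12$ for all $n$.

Condition (H3) holds for every sequence in $[0,1/3]$. It also holds for some other sequences, such as $\frac12,0,\frac12,0,\dots$

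**Theorem 1.** *Assume (A1), (A2), (A3′), (A4) and (H1)–(H3). Then $x_n\to x^*$ strongly, and*
$$\|x_n-x^*\|=O\big(e^{-\gamma'\Lambda_n}\big)\quad\text{for every }\gamma'\in(0,\gamma).\tag{4}$$

*Proof.* Put $E_n=Q_n+\frac14\|v_n\|^2$ and $d_n=\|v_{n+1}-v_n\|$. By (H3), $1\le t_n\le3/2$, so $h_n\to0$ and $\Lambda_n\to\infty$. Also $s_n|\langle e_n,v_n\rangle|\le\frac13\|e_n\|^2+\frac3{16}\|v_n\|^2$. Together with Young's inequality, this gives
$$\|e_n\|^2+\|v_n\|^2\le16E_n,\qquad 2E_n\le(1+\varepsilon)\|e_n\|^2+K\|v_n\|^2.\tag{5}$$
We have $\|u_n\|\le d_n+\|v_{n+1}\|$ and
$$\tfrac14\|v_n\|^2+\tfrac14\|v_{n+1}\|^2-s_n\langle v_n,v_{n+1}\rangle\ge\tfrac18d_n^2.$$
Indeed, the last inequality is affine in $s_n$ and holds at $s_n=0$ and $s_n=1/2$.

Fix $\gamma'<\gamma_1<\gamma$, and take $\varepsilon$ with $\gamma-\varepsilon\ge(1+\varepsilon)\gamma_1$. Inserting these estimates in (2), we find for large $n$ that
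$$(1+2\gamma_1h_n)E_{n+1}\le E_n-\tfrac1{16}d_n^2+Kh_n\|v_{n+1}\|^2.\tag{6}$$
From now on $K$ is fixed. By (5) and (6),
$$E_{n+1}\le(1-16Kh_n)^{-1}E_n-\tfrac1{16}d_n^2\tag{7}$$
for large $n$. Put $F_n=e^{2\gamma'\Lambda_n}E_n$. Choose $\eta\in(0,1]$ with $K\eta^2\le\gamma_1-\gamma'$, and an integer $m\ge24/\eta$. For large $n$ there are two cases.

*Case 1: $\|v_{n+1}\|^2\le\eta^2E_{n+1}$.* Then (6) gives $(1+(\gamma_1+\gamma')h_n)E_{n+1}\le E_n$. Since $h_n$ is small, $F_{n+1}\le F_n$.

*Case 2: $\|v_{n+1}\|^2>\eta^2E_{n+1}$.* By (7), $E_{n+m+1}\le4E_{n+1}$. Hence, by (5),
$$\|v_{n+2}+\dots+v_{n+m+1}\|=\|e_{n+m+1}-e_{n+1}\|\le12\sqrt{E_{n+1}}.$$
Each of these $m$ summands is within $D=\sum_{k=n+1}^{n+m}d_k$ of $v_{n+1}$. Therefore
$$D\ge\|v_{n+1}\|-\frac{12}m\sqrt{E_{n+1}}\ge\frac\eta2\sqrt{E_{n+1}},\qquad \sum_{k=n+1}^{n+m}d_k^2\ge\frac{\eta^2}{4m}E_{n+1}.$$
Iterating (7), we get $E_{n+m+1}\le\big(1+o(1)-\frac{\eta^2}{64m}\big)E_{n+1}$. Since $m$ is fixed and $h_k\to0$, this and (7) give $F_{n+m+1}\le F_n$.

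Thus $\{F_n\}$ is non-increasing along a sequence of indices with gaps at most $m+1$. By (7), $F_{k+1}\le2F_k$ for large $k$. So $\{F_n\}$ is bounded, and (5) gives (4). ∎

**Corollary 1.** *In Theorem 1, let $\theta_n\equiv\theta\le1/3$ and $\lambda_n=(n+1)^{-p}$. For every $\gamma'\in(0,\gamma)$, the error $\|x_n-x^*\|$ is*
$$O\big(n^{-\gamma'/(1-\theta)}\big)\ \text{ if }p=1,\qquad O\Big(\exp\Big(-\frac{\gamma'n^{1-p}}{(1-\theta)(1-p)}\Big)\Big)\ \text{ if }0<p<1.$$

**Remark 1.** Inertia therefore acts asymptotically like multiplication of the stepsizes by $1/(1-\theta)$. Both a larger $\theta$ and a smaller $p$ improve the rate, in agreement with the experiments of [10].

## 5 Inertial regularized algorithm with large inertia

By Theorem 4 below, inertia beyond $1/3$ requires more information on $f$. We use either of the following conditions, for some $\kappa\ge0$ and all $x,y\in C$.

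**(A5)** $f(x,y)\le\kappa(1+\|x\|+\|y\|)\|x-y\|$.

**(A6)** $f(x,y)+f(y,x)\le\kappa\|x-y\|^2$.

**Remark 2.** Both conditions hold for $\langle Ax,y-x\rangle$ with $A$ Lipschitz, and for the Nash–Cournot bifunction $\langle Px+Qy+q,y-x\rangle$ considered in [10]. Condition (A6) holds for every monotone bifunction, and it is unaffected by adding a term $g(y)-g(x)$.

Condition (A5) follows from (A1), (A2), (A3′) and (A4) if $\dim H<\infty$, $C$ is bounded and each $f(x,\cdot)$ is convex on $H$. Indeed, for $x\in C$,
$$f(x,z)\le f(x^*,z)+c_1\|x-x^*\|^2+c_2\|z-x^*\|^2.$$
The right side is bounded for $\|z-x\|\le1+\operatorname{diam}C$. Convexity along rays from $x$ then gives $f(x,y)\le K\|x-y\|$.

We replace (H1)–(H3) by

**(H4)** $t_n<\infty$ and $\beta_n:=\lambda_nt_n^2\to0$;  **(H5)** $\sum\lambda_nt_n=\infty$.

If $\sup\theta_n<1$, these are just (H1) and (H2). They involve no constant of $f$ and no regularity of the parameters. Put $b_n=\lambda_nt_n(2t_n-1)$. Then $h_n\le\beta_n=h_nt_n$ and $b_n\le2\beta_n$, so
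$$b_n\,\xi\,\|v_{n+1}\|\le\sqrt{\beta_n}\,\big(h_n\xi^2+t_n\|v_{n+1}\|^2\big)\qquad(\xi\ge0).\tag{8}$$
The next lemma combines the proximal inequalities at $x^*$ and at $x_n$, a device from the analysis of accelerated methods [2, 4, 6].

**Lemma 4.** *Assume (A1), (A2), (A3′), (A4) and (H4). Let $V_n=Q_n+s_n^2\|v_n\|^2$ and $\varepsilon>0$. Then*
$$V_n\ge\tfrac14\|e_n\|^2,\qquad 2h_nV_{n+1}\le(1+\varepsilon)h_n\|e_{n+1}\|^2+K\beta_nt_n\|v_{n+1}\|^2,\tag{9}$$
*and, for large $n$,*
$$V_{n+1}-V_n\le-h_n\Phi_{n+1}+\varepsilon h_n\|e_{n+1}\|^2+b_nf(x_{n+1},x_n)-\tfrac13t_n\|v_{n+1}\|^2.\tag{10}$$

*Proof.* We have $V_n=\frac14\|e_n\|^2+\|\frac12e_n+s_nv_n\|^2$. The second part of (9) follows from Young's inequality and $s_{n+1}\le t_n$.

Since $s_nv_n=t_n(u_n+v_{n+1})$ and $s_{n+1}=t_n-1$,
$$\begin{aligned}&-\tfrac12\|v_{n+1}\|^2+s_n\langle v_n,v_{n+1}\rangle+s_{n+1}^2\|v_{n+1}\|^2-s_n^2\|v_n\|^2\\&\qquad=-(t_n-\tfrac12)\|v_{n+1}\|^2-t_n(2t_n-1)\langle u_n,v_{n+1}\rangle-t_n^2\|u_n\|^2.\end{aligned}$$
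Insert this in (2) and use (1). The coefficient of $\|u_n\|^2$ becomes $Kh_n+c_1b_n-t_n^2$, which is eventually negative. The coefficient of $\|v_{n+1}\|^2$ becomes $c_2b_n-t_n+\frac12$, which is eventually at most $-t_n/3$. ∎

**Theorem 2.** *Assume (A1), (A2), (A3′), (A4), (A5), (H4) and (H5). Then $x_n\to x^*$ strongly. In particular, this holds under (H1) and (H2) for every sequence with $\sup\theta_n<1$.*

*Proof.* By (A5), $f(x_{n+1},x_n)\le K(1+\|e_{n+1}\|+\|v_{n+1}\|)\|v_{n+1}\|$. Apply (8) with $\xi=1$ and with $\xi=\|e_{n+1}\|$. For large $n$, (10) becomes
$$V_{n+1}-V_n\le-(\gamma-2\varepsilon)h_n\|e_{n+1}\|^2-\tfrac14t_n\|v_{n+1}\|^2+K\sqrt{\beta_n}\,h_n.$$
If $\varepsilon$ is small, (9) then gives
$$(1+\gamma h_n)V_{n+1}\le V_n+K\sqrt{\beta_n}\,h_n$$
for large $n$. Hence, for each $\delta>0$, eventually $(1+\gamma h_n)(V_{n+1}-\delta)\le V_n-\delta$. By (H5), $\limsup V_n\le\delta$. So $V_n\to0$, and $e_n\to0$ by (9). ∎

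To obtain the rate we add a mild regularity condition:

**(H6)** $\limsup\,(b_{n+1}-b_n)/h_n\le0$.

**Theorem 3.** *Assume (A1)–(A4), (A6) and (H4)–(H6). Then $x_n\to x^*$ strongly, with the rate (4).*

*Proof.* By (A6), and by (A3) at $(x_n,x_{n+1},x^*)$,
$$f(x_{n+1},x_n)\le\Phi_n-\Phi_{n+1}+L\|e_{n+1}\|\|v_{n+1}\|+\kappa\|v_{n+1}\|^2.$$
Put $U_n=V_n+b_n\Phi_n$. From (8), (10) and (H6), for large $n$,
$$\begin{aligned}U_{n+1}-U_n&\le-(h_n+b_n-b_{n+1})\Phi_{n+1}+2\varepsilon h_n\|e_{n+1}\|^2-\tfrac14t_n\|v_{n+1}\|^2\\&\le-(1-\varepsilon-2\varepsilon/\gamma)h_n\Phi_{n+1}-\tfrac14t_n\|v_{n+1}\|^2.\end{aligned}$$
On the other hand, (9) gives
$$2\gamma h_nU_{n+1}\le(1+\varepsilon+2\gamma b_{n+1})h_n\Phi_{n+1}+K\beta_nt_n\|v_{n+1}\|^2.$$
Let $\gamma'<\gamma_1<\gamma$ and take $\varepsilon$ small. Since $\beta_n\to0$ and $b_n\to0$, we obtain for large $n$ that
$$e^{2\gamma'h_n}U_{n+1}\le(1+2\gamma_1h_n)U_{n+1}\le U_n.$$
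As $U_n\ge\frac14\|e_n\|^2$, (4) follows. ∎

**Corollary 2.** *Assume (A1)–(A4) and (A6). Let $\{\lambda_n\}$ be non-increasing, let $\theta_n<1$, and suppose that*
$$\frac1{1-\theta_{n+1}}-\frac1{1-\theta_n}\to0,\qquad\frac{\lambda_n}{(1-\theta_n)^2}\to0,\qquad\sum\frac{\lambda_n}{1-\theta_n}=\infty.$$
*Then $\|x_n-x^*\|=O\big(\exp\big(-\gamma'\sum_{k<n}\frac{\lambda_k}{1-\theta_k}\big)\big)$ for every $\gamma'\in(0,\gamma)$.*

*Proof.* Lemma 2 gives (H4), (H5) and $\Lambda_n\sim\sum_{k<n}\lambda_k/(1-\theta_k)$. It also gives (H6), since
$$b_{n+1}-b_n\le\lambda_n(t_{n+1}-t_n)(2t_{n+1}+2t_n-1)=o(h_n).$$
Now apply Theorem 3. ∎

For a variational inequality, $f(x,y)=\langle Ax,y-x\rangle$ and the iteration reads $x_{n+1}=P_C(w_n-\lambda_nAw_n)$.

**Corollary 3.** *Let*
$$\lambda_n=(n+1)^{-p},\qquad\theta_n=1-c(n+1)^{-q},\qquad p>0,\quad 0\le q<1,\quad 0<c<1.\tag{11}$$
*The iteration converges strongly to the solution for every Lipschitz strongly pseudomonotone variational inequality and all starting points if and only if $2q<p\le1+q$.*

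*Proof.* Sufficiency follows from Corollary 2. The case $p>1+q$ is excluded by Lemma 2 and Proposition 1 below. The case $p\le2q$ is excluded by Proposition 2. ∎

**Remark 3.** The proofs of Theorems 1 and 3 use (H1) and (H4) only to make $h_n$ and $\beta_n$ smaller than a threshold depending on $\gamma'$ and the constants of $f$. They therefore apply to constant parameters. For each $\gamma'\in(0,\gamma)$ there is $\beta_*>0$ such that $\lambda\le\beta_*(1-\theta)^2$ implies
$$\|x_n-x^*\|=O\big(e^{-\gamma'\lambda n/(1-\theta)}\big).$$
This holds for $\theta\le1/3$ for the bifunctions of Theorem 1, and for all $\theta<1$ for those of Theorem 3. The linear rate in [10] requires $\theta<2\gamma\lambda$.

## 6 Sharpness of the results

### 6.1 The bound 1/3

We first construct an unbounded sequence, and then a bifunction for which Algorithm 1 generates it. Interpolating a prescribed orbit by a convex function is in the spirit of Bolte and Pauwels [8], but we use none of their results.

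**Lemma 5.** *Let $1/3<\theta<1$. There exist vectors $\{x_n\}_{n\ge0}$ and unit vectors $\{\iota_n\}_{n\ge1}$ in a separable Hilbert space, a permutation $j\mapsto n(j)$ of $\{1,2,\dots\}$, and constants $\sigma>1$ and $\delta,K>0$ with the following properties. Put $w_n=x_n+\theta(x_n-x_{n-1})$, $z_0=0$, $z_j=x_{n(j)+1}$ and $a_j=w_{n(j)}-z_j$. Then*

*(a) $\|z_j\|,\|a_j\|\le K\sigma^j$, and $\langle a_j,z_j-z_i\rangle\ge\delta\sigma^{2j}$ for $0\le i<j$;*

*(b) $\|w_n\|\le K\sigma^n$, $\langle\iota_n,w_n\rangle\ge\delta\sigma^n$, $\langle\iota_n,w_m\rangle\le0$ for $m\ne n$, and $\langle\iota_n,x_m\rangle\le0$ for all $m$.*

*Proof.* **Step 1: a growing model sequence.** For $\alpha>0$ and integers $k\ge0$, let
$$r(k)=(1+\alpha k)e^{-\alpha k},\qquad D_k=r(k)-r(k+1)=\alpha^2\int_k^{k+1}te^{-\alpha t}\,dt.$$
Then $D_{k+1}\ge e^{-\alpha}D_k>0$, and
$$\psi_k:=\theta D_{k+1}-D_k=\alpha^2e^{-\alpha k}\int_0^1e^{-\alpha t}\big[\theta e^{-\alpha}-(1-\theta e^{-\alpha})(t+k)\big]dt\le e^{-\alpha k}\psi_0.$$
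As $\alpha\to0$, $\psi_0/\alpha^2\to(3\theta-1)/2>0$. Fix $\alpha$ with $\psi_0>0$ and $e^{-\alpha}\ge\max\{\theta,3/4\}$.

For $\rho\ge1$ and $n\ge0$, define $y_n\in L^2(\mathbb R)$ by $y_n(t)=\rho^n\sqrt\alpha\,e^{-\alpha|t-n|}$. Then $\langle y_n,y_m\rangle=\rho^{n+m}r(|n-m|)>0$. Put $y_{-2}=-8y_0$, $y_{-1}=-y_0$ and
$$p_n=(1+\theta)y_{n-1}-\theta y_{n-2}-y_n\qquad(n\ge0).$$
Thus $p_0=(7\theta-2)y_0$, $p_1=(1+2\theta)y_0-y_1$ and $\|p_n\|\le5\rho^n$. We claim that, for some $\rho>1$ and $\delta_0>0$,
$$\langle p_n,y_n-y\rangle\ge\delta_0\rho^{2n}\quad\text{for all } n\ge0,\ \ y\in\{y_m:m>n\}\cup\{-\xi y_0:0\le\xi\le8\}.\tag{12}$$

First let $\rho=1$ and $m>n$.

- For $n=0$, we have $\langle p_0,y_0\rangle\ge1/3$ and $\langle p_0,y_0-y_m\rangle\ge D_0/3$.
- For $n=1$, we use $(1+2\theta)e^{-\alpha}\ge5/4$. It gives $\langle p_1,y_1\rangle\ge1/4$, $\langle p_1,y_0\rangle\ge0$ and $\langle p_1,y_1-y_m\rangle=\sum_{k=0}^{m-2}\big((1+2\theta)D_{k+1}-D_k\big)\ge D_0/4$.
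- For $n\ge2$, we have $\langle p_n,y_{n+k}\rangle=\psi_k$. So $\langle p_n,y_n\rangle=\psi_0$ and $\langle p_n,y_n-y_m\rangle\ge(1-e^{-\alpha})\psi_0$. Also $\langle p_n,y_0\rangle=D_{n-1}-\theta D_{n-2}\ge0$.

This proves (12) for $\rho=1$. In general, $\rho^{-2n}\langle p_n,y_n-y\rangle$ is a combination, with bounded coefficients, of at most six terms $\rho^lr(k)$ with $|l|\le k+4$. Since $r$ decays exponentially, these terms tend to $r(k)$ uniformly as $\rho\downarrow1$. The claim follows.

**Step 2: concatenation.** Take a large integer $M$, and put
$$R=\rho^M/8,\qquad\bar y=y_M/8,\qquad\bar p=(1+\theta)y_M-\theta y_{M-1}-\bar y.$$
Let $Y=\operatorname{span}\{y_0,\dots,y_M\}$. Choose linear isometries $J_k:Y\to\ell^2$, $k\ge0$, such that
$$J_{k+1}y_0=-J_ky_M/\|y_M\|,\qquad J_{k+1}(Y\cap y_0^\perp)\perp J_0Y+\dots+J_kY.$$
Let $x_0=-8J_0y_0$ and $x_1=-J_0y_0$. Let $x_2,x_3,\dots$ run through the blocks $R^kJ_k(y_0,\dots,y_M,\bar y)$, $k=0,1,\dots$

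The last two entries of block $k$ are $R^{k+1}J_{k+1}y_{-2}$ and $R^{k+1}J_{k+1}y_{-1}$. Hence the vectors $w_{n-1}-x_n$ attached to block $k$ are $R^kJ_k(p_0,\dots,p_M,\bar p)$. Define $z_1,z_2,\dots$ by listing block $0$ backwards, then block $1$ backwards, and so on. Then $n(j)-j$ is bounded.

Let $x$ be zero or a point of a block before block $k$. Its orthogonal projection onto $J_kY$ is $-\xi R^kJ_ky_0$ for some $\xi$. Points of block $l$ have norm at most $8R^{l+1}$. For $l=k-1$, this and the positivity of $\langle y_n,y_M\rangle$ give $0\le\xi\le8$. For $l\le k-2$ it gives $|\xi|\le8/R$.

For $0\le n\le M$ and $-8/R\le\xi\le8$, (12) yields
$$\langle p_n,y_n+\xi y_0\rangle\ge\delta_0\rho^{2n}-40\rho^n/R,\qquad\langle p_n,y_n-\bar y\rangle\ge\tfrac78\langle p_n,y_n\rangle\ge\tfrac78\delta_0.$$
Since $\bar p=\frac78y_M+\theta(y_M-y_{M-1})$ and $\|y_{M-1}\|\le\|y_M\|=8R$, we also have
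$$\langle\bar p,\bar y+\xi y_0\rangle\ge7R^2-192R.$$
Fix $M$ so large that $R>1$ and all these bounds are at least $\delta_0/2$. Together with (12), they give $\langle a_j,z_j-z_i\rangle\ge\frac12\delta_0R^{2k}$ whenever $z_j$ lies in block $k$ and $0\le i<j$. So (a) holds with $\sigma=R^{1/(M+2)}$, and $\|w_n\|=O(\sigma^n)$.

**Step 3: auxiliary coordinates.** Let $\{\mathbf e_n\}_{n\ge0}$ be the standard basis of $\ell^2$. Replace $x_n$ by $(x_n,\eta\sigma^n\mathbf e_n)\in\ell^2\times\ell^2$, and put $\iota_n=(0,-\mathbf e_{n-1})$. The inner products in (a) change by $O(\eta^2\sigma^{2j})$, uniformly in $i<j$. So (a) persists for small $\eta>0$, with new constants. Finally, $\langle\iota_n,w_n\rangle=\theta\eta\sigma^{n-1}$, and the other claims in (b) are immediate. ∎

**Theorem 4.** *Let $\theta_n\equiv\theta\in(1/3,1)$, and let $\{\lambda_n\}$ be any positive sequence. There exist a closed convex cone $C$ in a separable Hilbert space, a continuous bifunction satisfying (A1)–(A4), and starting points for which Algorithm 1 gives $\|x_n\|\to\infty$.*

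*Proof.* Take the objects of Lemma 5, and let $C=\{x:\langle\iota_n,x\rangle\le0\ \forall n\}$. Then $x_n\in C$. By (a) with $i=0$, we have $\delta\le K^2$ and $\|z_j\|\ge\delta\sigma^j/K$. Thus $\|x_n\|\to\infty$.

**Step 1: a convex function with prescribed gradients.** Let $P>2$, $\varepsilon>0$, $\Gamma=\sigma^{P-2}$ and $g_0(x)=\frac\varepsilon P\|x\|^P$. For $j\ge1$, define recursively
$$\tilde a_j=a_j-\Gamma^{-j}\sum_{i=0}^{j-1}\nabla g_i(z_j),\qquad g_j(x)=\frac{2\Gamma^j}{\delta\sigma^{2j}}\Big(\langle\tilde a_j,x-z_j\rangle+\frac\delta4\sigma^{2j}\Big)_+^2,$$
where $(\cdot)_+$ is the positive part. Then $\nabla g_j(z_j)=\Gamma^j\tilde a_j$. We choose $P$ and $\varepsilon$ so that
$$\|\tilde a_j-a_j\|\le\frac{\delta}{4K}\sigma^j\quad\text{for all }j\ge1.\tag{13}$$

If (13) holds for an index $j$, then $\|\tilde a_j\|\le2K\sigma^j$ and $\langle\tilde a_j,z_j-z_i\rangle\ge\frac\delta2\sigma^{2j}$ for $0\le i<j$. Hence $g_j$ vanishes near each such $z_i$ and on the ball $\|x\|\le\delta\sigma^j/(8K)$. Also, $\nabla g_j$ has Lipschitz constant $16K^2\Gamma^j/\delta$. Consequently, if (13) holds for all indices below $j$, then
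$$\|\tilde a_j-a_j\|\le\Big(\varepsilon K^{P-1}+\frac{16K^3}{\delta(\Gamma-1)}\Big)\sigma^j.$$
So (13) follows by induction if we take first $P$ large and then $\varepsilon$ small.

Put $g=\sum_{j\ge0}g_j$. On the ball $\|x\|\le t$, only $g_0$ and the terms with $\sigma^j<8Kt/\delta$ contribute. Thus $g$ is convex and $C^1$, and $\nabla g$ has Lipschitz constant $K_1t^{P-2}$ on this ball, with $K_1$ independent of $t$. Moreover,
$$g(0)=0,\qquad\nabla g(0)=0,\qquad\nabla g(z_j)=\Gamma^ja_j.$$
Convexity of $s\mapsto s^{P/2}$ gives $g_0(y)\ge g_0(x)+\frac\varepsilon2\|x\|^{P-2}(\|y\|^2-\|x\|^2)$. Therefore
$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac\varepsilon2\|x\|^{P-2}\|y-x\|^2.\tag{14}$$

**Step 2: a Lipschitz operator.** Put $N(x)=\|x\|^{1-P}\nabla g(x)$ and $N(0)=0$, so that $\|N(x)\|\le K_1$. For $\|y\|\le\|x\|$ and $x\ne0$,
$$N(x)-N(y)=\|x\|^{1-P}\big(\nabla g(x)-\nabla g(y)\big)+\big((\|y\|/\|x\|)^{P-1}-1\big)N(y).$$
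This vector has norm at most $PK_1\|x-y\|/\|x\|$. The function $\chi(x)=\big(\|x\|-\frac K\delta\operatorname{dist}(x,C)\big)_+$ is Lipschitz, and $0\le\chi(x)\le\|x\|$. Hence $Bx=\chi(x)N(x)$ is Lipschitz on $H$.

By (b), $\operatorname{dist}(w_n,C)\ge\delta\sigma^n$, so $Bw_n=0$. On $C$ we have $\chi(x)=\|x\|$. So (14) gives
$$\langle Bx,y-x\rangle\le-\tfrac\varepsilon2\|x-y\|^2\quad\text{if }x\in C\text{ and }g(y)\le g(x).\tag{15}$$
When $x=0$, the premise forces $y=0$.

**Step 3: the bifunction.** Since $g(z_j)\to\infty$, there is a convex increasing $C^1$ function $\varphi$ with $\lambda_{n(j)}\Gamma^j\varphi'(g(z_j))\ge1$ for all $j\ge1$. Put $G=\varphi\circ g$. Then
$$\nabla G(x_{n+1})=\nu_n(w_n-x_{n+1})\quad\text{with }\nu_n\ge1/\lambda_n,$$
and so $G(w_n)>G(x_{n+1})$. With $\omega_n=\frac12\langle\iota_n,w_n\rangle\to\infty$, define
$$\pi(x)=\sum_{n\ge1}\frac{G(w_n)-G(x_{n+1})}{\omega_n}\big(\langle\iota_n,x\rangle-\omega_n\big)_+.$$
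Only finitely many terms are nonzero on each bounded set, so $\pi$ is convex and continuous. It vanishes on $C$, and $\pi(w_n)=G(w_n)-G(x_{n+1})$ by (b). Finally, let
$$f(x,y)=\langle Bx,y-x\rangle+\max\{G(y)-G(x),\ \pi(y)-\pi(x)\}.$$

Conditions (A1) and (A4) are clear. Condition (A3) holds because $B$ is Lipschitz and the maximum satisfies the triangle inequality.

If $x,y\in C$ and $g(y)\le g(x)$, the maximum is zero, and (15) gives $f(x,y)\le-\frac\varepsilon2\|x-y\|^2$. Thus $f(x,y)\ge0$ with $x\ne y$ forces $g(x)<g(y)$, and then $f(y,x)\le-\frac\varepsilon2\|x-y\|^2$. This is (A2).

For $y\in C$ we have $f(w_n,y)=\max\{G(y),G(x_{n+1})\}-G(w_n)$. Hence
$$\lambda_n\big(f(w_n,y)-f(w_n,x_{n+1})\big)\ge\lambda_n\nu_n\big(\langle w_n-x_{n+1},y-x_{n+1}\rangle\big)_+\ge\langle w_n-x_{n+1},y-x_{n+1}\rangle.$$
By Lemma 1, $\{x_n\}$ is generated by Algorithm 1. ∎

### 6.2 The rate and the stepsize conditions

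The first example shows that (4) cannot hold in general for any $\gamma'>\gamma$, and that (H5) is necessary under (H4).

**Proposition 1.** *Assume (H4). Let $C=H=\mathbb R$, $f(x,y)=\gamma x(y-x)$ with $0<\gamma\sup\beta_n\le1/8$, and $x_0=x_1=1$. If (H5) holds, then $\ln x_n\sim-\gamma\Lambda_n$. Otherwise $\inf x_n>0=x^*$.*

*Proof.* Put $\hat x_n=x_n+s_nv_n$ and $\xi_n=|s_nv_n|/\hat x_n$, so that $\hat x_1=1$ and $\xi_1=0$. Since $u_n=\gamma\lambda_nw_n$,
$$\hat x_{n+1}=\hat x_n-\gamma h_nw_n,\qquad s_{n+1}v_{n+1}=(1-t_n^{-1})(s_nv_n-\gamma h_nw_n),\qquad|w_n-\hat x_n|\le|s_nv_n|.$$
Suppose that $\hat x_n>0$ and $\xi_n\le1/2$. As $\gamma h_n\le1/8$, we get $\hat x_{n+1}\ge(1-\frac32\gamma h_n)\hat x_n>0$ and
$$\xi_{n+1}\le(1-t_n^{-1})\frac{\xi_n+\frac32\gamma h_n}{1-\frac32\gamma h_n}\le(1-t_n^{-1})\xi_n+t_n^{-1}\,3\gamma\beta_n\le\tfrac12.\tag{16}$$
By induction these bounds hold for all $n$, and $\frac12\le x_n/\hat x_n\le\frac32$.

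If $\sum h_n<\infty$, then $\inf\hat x_n>0$. Otherwise $\sum t_n^{-1}=\sum h_n/\beta_n=\infty$, and (16) with $\beta_n\to0$ gives $\xi_n\to0$. Then $\hat x_{n+1}/\hat x_n=1-(\gamma+o(1))h_n$, which proves the claim. ∎

The second example uses the instability of rotations under weak damping; compare [5].

**Proposition 2.** *Let the parameters be given by (11), with $p\le2q$. There exist a strongly monotone linear operator on $C=H=\mathbb R^2$ and starting points for which $\|x_n\|\to\infty$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $Ax=S^2e^{-i\pi/3}x$ with $S>0$; this operator has modulus $S^2/2$. With $\mu_n=Se^{i\pi/3}\sqrt{\lambda_n}$, the iteration is $x_{n+1}=(1+\mu_n^2)w_n$. The ratios $y_n=v_n/x_n$ satisfy
$$1-y_{n+1}=\frac{x_n}{x_{n+1}}=\frac1{(1+\mu_n^2)(1+\theta_ny_n)}.$$
Write $y_n=\mu_n(1+\zeta_n)$, and suppose that $|\zeta_n|\le1/4$ and $|\mu_n|\le1/8$. Then $y_{n+1}=\theta_ny_n-\theta_n^2y_n^2+\mu_n^2+O(|\mu_n|^3)$. Since $p<2$, we also have $\mu_n/\mu_{n+1}=1+O(1/n)$. Hence, with absolute constants,
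$$\zeta_{n+1}=\big(1-\mu_n(2+\zeta_n)\big)\zeta_n+O\big(1-\theta_n+|\mu_n|^2+1/n\big).$$

As $\operatorname{Re}\mu_n=|\mu_n|/2$, the factor multiplying $\zeta_n$ has modulus at most $1-|\mu_n|/2$. Since $p\le2q<2$, we have $1-\theta_n\le|\mu_n|/S$ and $|\mu_n|^2+1/n=o(|\mu_n|)$. Choose $S$ and then $n_0$ so large that, for $n\ge n_0$, we have $|\mu_n|\le1/8$ and the remainder is at most $|\mu_n|/8$. The bound $|\zeta_n|\le1/4$ is then preserved from $n_0$ on.

The linear maps $(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$ are invertible, because $\theta_n(1+\mu_n^2)\ne0$. So there are starting points with $x_{n_0}=1$ and $\zeta_{n_0}=0$. For $n\ge n_0$ we then have $\operatorname{Re}y_n\ge|\mu_n|/4$, and
$$|x_{n-1}/x_n|^2=|1-y_n|^2\le1-|\mu_n|/4.$$
Since $\sum|\mu_n|=\infty$, it follows that $|x_n|\to\infty$. ∎

## 7 Conclusions

Under the assumptions of [10], and for any diminishing non-summable stepsizes, a constant inertia $\theta\in[0,1)$ guarantees convergence if and only if $\theta\le1/3$. Within this range the inertial parameters may vary arbitrarily, Mastroeni's condition suffices, and the exponent in (4) is optimal. Under (A5) or (A6) the inertia may tend to one, and for variational inequalities the admissible power laws are exactly those with $2q<p\le1+q$. The example in Theorem 4 is infinite-dimensional. The threshold for general bifunctions on unbounded sets of a fixed finite dimension is not determined here.
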